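\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}

\def\D{\mathcal{D}}
\def\G{\Gamma}
\def\eps{\varepsilon}
\def\ter{\mathrm{ter}}

\title{Shannon complexity of primitive positive decompositions on finite domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koshkin showed that the graphs of a functionally complete set of functions compose all relations by primitive positive formulas, and pointed to the size of such decompositions as an open problem. We study it for $n$-ary relations on a fixed domain with $k\geq2$ elements, over any finite set of relations that composes all others (a base). For every base, we determine the worst-case number of quantifiers up to a factor $O(n)$: it is the inverse of the non-redundancy function of the base, evaluated at $k^n/n$. For every base of maximal arity $r$ with an $r$-ary relation that passes a finite connectivity test, we prove that the worst-case number of atoms is asymptotic to $k^n/((r-1)n\log_2k)$. For the graphs of Post's connectives, and for the graph of Webb's function, the two minima, taken separately, are $\Theta(k^{n/2})$ quantifiers and $(1+o(1))k^n/(2n\log_2k)$ atoms. Neither can be reached by unfolding functional decompositions. We also show that the maximal ternarity of $n$-ary relations is asymptotic to $2k^n/(n\log_2k)$.

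\bigskip

\textbf{Keywords}: primitive positive formula, functional completeness, Shannon function, many-valued logic, non-redundancy, hypergraph cover, ternarity
\medskip

\textbf{MSC}: 08A02, 08A70, 03B50, 68Q06
\end{abstract}

\section*{Introduction}

The question of which relations suffice to build all others by conjunction and existential quantification goes back to Peirce. On finite domains it can be approached through the Pol-Inv Galois connection \cite{BKKR}, and Koshkin recently found an elementary route. His relative reduction theorem \cite[Theorem 2]{Kos26} shows that every relation decomposes into graphs of functions from any given functionally complete set. The theorem does not say how large the decompositions have to be, and their Shannon complexity is among the problems raised at the end of his paper.

For functions, the corresponding problem is classical. By the results of Shannon \cite{Sha} and Lupanov \cite{Lup58}, the hardest Boolean functions of $n$ variables need asymptotically $2^n/n$ two-input gates. A circuit becomes a primitive positive formula (ppf) once its wires are named by bound variables. It follows that, on a $k$-element domain, every $n$-ary relation has a ppf with $O(k^n/n)$ atoms and quantifiers. However, atoms have no direction, and many atoms may share an `output'. So a ppf can have fewer atoms than a circuit has gates, and far fewer quantifiers than atoms.

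The closest earlier work concerns the Boolean domain. Kasim-zade \cite{Kas} studied Shannon functions of parametric representations of Boolean functions, which are ppfs over graphs. Shupletsov \cite{Shu} studied ppfs under the name of predicate circuits, and obtained high accuracy asymptotics for a class of bases. Our atom counts for $k=2$ overlap with this line of work, and we do not claim them as new. Krapivin, Przybocki and Subercaseaux \cite{KPS} showed that the hardest Boolean functions need $\Theta(2^{n/2})$ clauses when auxiliary variables are allowed. Their clauses have unbounded width, so they do not come from a finite base. Quantifiers in ppfs were counted by Lagerkvist and Wahlstr\"om \cite{LW} and by Bul\'{\i}n and Kompatscher \cite{BK}, who asked when polynomially many are enough. The answer to that question depends only on the generated coclone, whereas the growth rates found below depend on the base.

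We work on an arbitrary finite domain, with an arbitrary finite set $\G$ of relations that composes all relations. Let $L_\G(n)$ and $Q_\G(n)$ be the numbers of atoms and of quantifiers needed for $n$-ary relations in the worst case, and put
$$
\sigma_n:=\frac{k^n}{n\log_2k}.
$$
We introduce a class of {\it linked} relations, defined by a finite test. If $\G$ has maximal arity $r$ and contains a linked $r$-ary relation, then (Theorem \ref{Atoms})
$$
L_\G(n)\sim\frac{\sigma_n}{r-1}.
$$
For quantifiers we need no additional hypothesis. Let $\nu(M)$ be the least number of variables that carry $M$ jointly satisfiable atoms, none of which follows from the others. This is the inverse of the non-redundancy function studied in constraint satisfaction \cite{BCK,BGJLW}. Then, for some constants $c,C>0$ (Theorem \ref{Quant}),
$$
c\,\nu(k^n/n)\leq Q_\G(n)\leq C\,n\,\nu(k^n/n).
$$
Both lower bounds hold for almost all relations. In particular cases the factor $n$ can be disposed of, and we obtain the following values.
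\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
Base & $L_\G(n)$ & $Q_\G(n)$\\ \hline
graphs of Post's connectives & $\sim\sigma_n/2$ & $\Theta(k^{n/2})$\\
graph of Webb's function & $\sim\sigma_n/2$ & $\Theta(k^{n/2})$\\
graphs of $+$ and $1$-input functions, $k$ an odd prime & $\sim\sigma_n$ & $\Theta(k^n/n)$\\
$\leq$ and $\neq$, $k\geq3$ & $\sim\sigma_n$ & $\Theta(k^{n/2})$
\end{tabular}
\end{center}
For comparison, relative reduction with $2$-input functions spends at least $(1-o(1))\sigma_n$ atoms and as many quantifiers on almost every relation, however well the functions are decomposed. In the first two rows we thus halve the number of atoms, or take roughly the square root of the number of quantifiers, and both gains are optimal.

Both constructions store the truth table of the relation in a conjunction and attach a comparatively cheap decoder. This general plan is Lupanov's principle of local coding \cite{Lup65}, and a similar view of formulas as data structures is taken in \cite{KPS}. To save atoms, we store the table in the permutations that define a cover of a hypergraph without short cycles. To save quantifiers, we store it in subconjunctions of an extremal non-redundant conjunction. Nothing is known in general about the structure of that conjunction, so its own description has to be stored too, and we do this recursively.

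Sections \ref{Prelim} and \ref{Count} fix the terminology and give the counting bound. Linked relations are introduced in Section \ref{Link} and used in Section \ref{Cover} to match that bound. Section \ref{NRD} treats quantifiers. Section \ref{Post} specializes the results to function graphs and binary relations, and Section \ref{Bond} to Peirce's bonds. We end with the questions that remain.

\section{Preliminaries}\label{Prelim}

The domain is $\D=\{0,\dots,k-1\}$ with $k\geq2$ fixed, and $n\to\infty$. Logarithms are binary and $[K]:=\{0,\dots,K-1\}$. Tuples are denoted by Greek letters, and $\alpha_I$ is the restriction of $\alpha$ to a set of positions $I$. A property holds for {\bf almost all} $n$-ary relations if the fraction of the $2^{k^n}$ relations that have it tends to $1$.

A {\bf ppf over} a set of relations $\G$ is a formula
$$
\exists y_1\dots\exists y_q\,[A_1\land\dots\land A_m],
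$$
where each {\bf atom} $A_i$ applies a predicate from $\G$ to variables, possibly repeated, among the free $x_1,\dots,x_n$ and the bound $y_1,\dots,y_q$. The relation it expresses is {\bf composed} from $\G$.

\begin{definition}[{\bf Shannon functions}]
A {\bf base} is a finite set $\G$ of relations on $\D$ from which all relations on $\D$ can be composed. We write $L_\G(R)$ for the least number of atoms, and $Q_\G(R)$ for the least number of quantifiers, in a ppf for $R$ over $\G$. Their maxima over all $R\subseteq\D^n$ are $L_\G(n)$ and $Q_\G(n)$.
\end{definition}

The maximal arity in $\G$ is denoted $r$. For a base, $r\geq2$ and $Q_\G(R)\leq rL_\G(R)$. Implied constants may depend on $k$ and $\G$. By \cite[Theorem 2]{Kos26}, the graphs of a finite functionally complete set form a base. By \cite{BKKR}, so do $\leq$ and $\neq$ when $k\geq3$.

Our decoders will be Boolean circuits with two-input gates, which receive elements of $\D$ in a fixed binary code. We use the following standard facts. Comparison and addition of binary numbers have circuits of linear size, and multiplication and division have circuits of polynomial size. Given $u\in[K]$ in binary, $O(K)$ gates compute all the $K$ bits $[u=i]$. Hence $O(K)$ gates select the $u$-th of $K$ input bits. Circuits are turned into formulas by Tseitin's translation \cite{Tse}.

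\begin{lemma}\label{Circ}
For every base $\G$ there is a constant $C$ such that any $p$-ary relation recognized by a circuit with $g$ gates has a ppf over $\G$ with at most $C(p+g)$ atoms and at most $C(p+g)$ quantifiers.
\end{lemma}
\begin{proof}
Introduce a bound variable for each input bit and each gate. Require that the input bits code the arguments, that each gate has the correct value, and that the output is $1$. These $O(p+g)$ conditions use relations from a fixed finite list. Replace each of them by a fixed ppf over $\G$.
\end{proof}

\section{What counting forbids}\label{Count}

In this section we put Shannon's counting argument into a form that yields all of our lower bounds on atoms. The {\bf incidence graph} of a ppf joins each atom to its variables. Call a ppf {\bf trim} if every component of this graph contains a free variable. In a ppf for a non-empty relation, any other component is a true sentence and can be deleted. The {\bf excess} of a trim ppf with $q$ quantifiers and atoms of arities $r_1,\dots,r_m$ is
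$$
\kappa:=\sum_{i=1}^m(r_i-1)-q.
$$

\begin{lemma}\label{Excess}
Fix a finite set of relations $\G$ and constants $C,\eps>0$. Almost all $n$-ary relations have no trim ppf over $\G$ with at most $C\sigma_n$ atoms and excess at most $(1-\eps)\sigma_n$.
\end{lemma}
\begin{proof}
We encode a trim ppf up to the order of atoms and the names of bound variables. Keep a list of variables, initially $x_1,\dots,x_n$, and go through it. At each variable, write down the atoms that contain it and have not been written yet, appending new variables to the list as they appear. Since the ppf is trim, all atoms and variables are reached.

For each atom, record its predicate, one position occupied by the current variable, and, for each other position in turn, whether its variable is already on the list. Also record when we pass to the next variable. As $q\leq rm$, this takes $O(m+n)$ bits. Exactly $q$ of the other positions hold new variables. It remains to name the variables in the remaining $\kappa$ positions, with at most $n+q$ choices for each. For large $n$ we have $n+q\leq n+rC\sigma_n\leq k^n$. The number of relations in question is therefore at most
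$$
2^{O(\sigma_n)}\,(k^n)^{(1-\eps)\sigma_n}=2^{(1-\eps+o(1))k^n}.\qedhere
$$
\end{proof}

Since $\kappa\leq(r-1)m$, almost all $n$-ary relations satisfy
\begin{equation}\label{Lower}
L_\G(R)\geq(1-o(1))\,\frac{\sigma_n}{r-1}.
\end{equation}

\begin{remark*}
The lemma also shows the limits of relative reduction. That construction unfolds at most $n$ functional decompositions whose final outputs are free variables. The resulting ppf is trim once idle quantifiers are dropped. All but at most $n$ of its atoms have a bound output variable of their own, so $q\geq m-n$. With $2$-input functions this gives $\kappa\leq 2m-q\leq m+n$. Hence both $m$ and $q$ are at least $(1-o(1))\sigma_n$ for almost all relations, even if repeated subterms are shared.
\end{remark*}

\section{Cells, ties, links}\label{Link}

To match \eqref{Lower}, the solutions of a conjunction must reveal which variables occur together in its atoms. A Cartesian product, for instance, hides how the arguments of its two factors are paired. In this section we give a condition that prevents such losses.

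Let $S$ be an $s$-ary relation, $s\geq2$, and let $\alpha\in S$. For each position $i$ put
\begin{equation}\label{Levels}
X_i^0:=\{\alpha_i\},\qquad
X_i^{h+1}:=\{\delta_i\mid\delta\in S,\ \delta_j\in X_j^h\text{ for all }j\neq i\}.
\end{equation}
Since $\alpha\in S$ we have $X_i^0\subseteq X_i^1$, and by induction the sets increase with $h$. They are constant from $h=\ell:=sk$ on. The process resembles the whitening of solutions in random constraint satisfaction \cite{Par}.

\begin{definition}[{\bf Linked relation}]
The {\bf cell} of $\alpha\in S$ is $S_\alpha:=S\cap(X_1^\ell\times\dots\times X_s^\ell)$. The relation $S$ is {\bf linked} if, for every partition of its positions into non-empty sets $I$ and $J$, some cell is not the Cartesian product of its projections to $I$ and $J$.
\end{definition}

\begin{example}\label{ExCorner}
A {\bf cube} is a product of two-element sets $\{\alpha_1,\alpha_1'\}\times\dots\times\{\alpha_s,\alpha_s'\}$. Say that $S$ {\bf has a corner} if exactly one tuple $\alpha'$ of some cube lies outside $S$. Then $S$ is linked. Indeed, $\alpha_i'\in X_i^1$ for all $i$, so $S_\alpha$ contains $(\alpha_I',\alpha_J)$ and $(\alpha_I,\alpha_J')$, but not $\alpha'$. For instance, $\leq$ has a corner in $\{0,1\}^2$. Binary relations without a corner are called {\bf rectangular}.
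\end{example}

\begin{example}\label{ExGraph}
Say that an $s$-input function $f$, $s\geq2$, {\bf has a corner} if one of its level sets does. This means that $f$ equals some $c$ on a cube, except at one tuple $\alpha'$, where it equals $c'\neq c$. Then the graph of $f$ is linked. To see this, take the cell of $(\alpha,c)$. The first step of \eqref{Levels} adds every $\alpha_i'$ and the second adds $c'$, so the cell contains the graph of $f$ on the cube. If the cell were a product with the output as a separate factor, it would contain $(\alpha,c')$. If it were a product with inputs in both factors, it would contain $(\alpha',c)$, as in Example \ref{ExCorner}. Neither tuple is in the graph.
\end{example}

\begin{example}\label{ExSum}
For $k\geq3$ and $s\geq2$, the relation $x_1+\dots+x_s\neq1\pmod k$ is linked. Starting from the zero tuple, $X_i^1=\D\setminus\{1\}$. This set contains $-1$, so $X_i^2=\D$ and the cell is the whole relation. It is not a product, since it is not universal while all its proper projections are.
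\end{example}

We will use linkedness in the following form. A tuple $\delta$ is {\bf between} $\beta$ and $\gamma$ if $\delta_l\in\{\beta_l,\gamma_l\}$ for all $l$. A pair $(\beta,\gamma)$ of tuples from one cell {\bf ties} position $i$ to position $j\neq i$ if they differ at both positions, and every $\delta\in S$ between them satisfies
$$
\delta_i=\gamma_i\ \Longrightarrow\ \delta_j=\gamma_j.
$$
By contraposition, $(\gamma,\beta)$ then ties $j$ to $i$. So ties define an undirected graph on the positions.

\begin{lemma}\label{Ties}
The graph of ties of a linked relation is connected.
\end{lemma}
\begin{proof}
Suppose that no tie crosses a partition of the positions into non-empty $I$ and $J$. We show that whenever $\beta,\gamma$ lie in a cell, so does $(\gamma_I,\beta_J)$. This makes every cell a product, so $S$ is not linked.

Use induction on the Hamming distance between $\beta$ and $\gamma$. If they agree on $I$ or on $J$, there is nothing to prove. Otherwise they differ at some $i\in I$ and $j\in J$. As they do not tie $i$ to $j$, some $\delta\in S$ between them has $\delta_i=\gamma_i$ and $\delta_j=\beta_j$. It lies in the same cell, and is closer to $\gamma$ than $\beta$ is. By induction, $\eta:=(\gamma_I,\delta_J)$ is in the cell. Now $\eta$ is between $\beta$ and $\gamma$ and $\eta_j=\beta_j$, so $\eta$ is closer to $\beta$ than $\gamma$ is. By induction again, $(\eta_I,\beta_J)=(\gamma_I,\beta_J)$ is in the cell.
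\end{proof}

\section{Truth tables in covers}\label{Cover}

We now show that a linked $s$-ary relation can store about $(s-1)n\log k$ bits per atom. The decoder will cost a constant number of atoms per variable, so the storage needs many more atoms than variables. We will also need to change a solution locally, and for that it should have no short cycles.

An {\bf $s$-partite hypergraph} $H=(V,E)$ has its vertices divided into $s$ parts, and its edges are tuples $(p_1,\dots,p_s)$ with $p_i$ in the $i$-th part. Distances and cycles always refer to its incidence graph, which joins each edge to its vertices. The next lemma is an instance of the deletion method of Erd\H{o}s \cite{Erd}.

\begin{lemma}\label{Girth}
For all $s\geq2$ and $d,g\geq1$ there is an $s$-partite hypergraph with $|E|\geq d|V|>0$ and no cycles of length at most $g$.
\end{lemma}
\begin{proof}
Take parts of size $h$, and include each edge independently with probability $2ds\,h^{1-s}$. The expected number of edges is $2dsh$. There are $O(h^{(s-1)j})$ potential cycles through $j$ vertices and $j$ edges, and each is present with probability $O(h^{(1-s)j})$. So the expected number of cycles of length at most $g$ stays bounded as $h\to\infty$. For large $h$, some outcome retains $dsh=d|V|$ edges after an edge is deleted from each such cycle.
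\end{proof}

A {\bf $K$-fold cover} of $H$ is a conjunction $\Phi$ of the following form. Over each vertex $p$ it has $K$ variables $y_{p,u}$, $u\in[K]$. Over each edge $e=(p_1,\dots,p_s)$ it has the $K$ atoms
$$
S\big(y_{p_1,\varphi_{e,1}(u)},\dots,y_{p_s,\varphi_{e,s}(u)}\big),\qquad u\in[K],
$$
where the $\varphi_{e,i}$ are arbitrary permutations of $[K]$. Thus every variable over a vertex of $e$ occurs in exactly one atom over $e$.

\begin{lemma}\label{Sheet}
Let $H$ have no cycles of length at most $4\ell+3$, let $\Phi$ be a cover of $H$, and let $A$ be an atom over an edge $e$. For any $\beta,\gamma$ in one cell of $S$, there is a solution of $\Phi$ that assigns $\gamma$ to the variables of $A$, and $\beta$ to the variables of every other atom over $e$.
\end{lemma}
\begin{proof}
Let the cell be $S_\alpha$. The ball $T$ of radius $2\ell+1$ around $e$ in the incidence graph of $H$ is a tree, which we root at $e$. Every edge of $H$ that lies in $T$ has all its vertices in $T$.

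We first construct $\tau_\beta:V\to\D$ that maps $e$ to $\beta$, every edge to a tuple of $S$, and every edge outside $T$ to $\alpha$. Assign $\beta$ to $e$ and work outwards, so that a vertex of the $i$-th part at distance $2h+1$ receives a value in $X_i^{\ell-h}$. If $h<\ell$, then by \eqref{Levels} this value is $\delta_i$ for some $\delta\in S$ with $\delta_j\in X_j^{\ell-h-1}$ for all $j\neq i$. Assign $\delta$ to each child edge of the vertex. No conflicts arise because $T$ is a tree. The vertices of the $i$-th part at distance $2\ell+1$ receive $\alpha_i$, and we give the same value to those outside $T$. An edge outside $T$ has only vertices of these two kinds, so it is mapped to $\alpha$. Construct $\tau_\gamma$ in the same way.

The tree $T$ lifts to a copy $T'$ rooted at $A$ in the incidence graph of $\Phi$, with one atom over each edge in $T$ and one variable over each vertex in $T$. Give a variable over $p$ the value $\tau_\gamma(p)$ if it is in $T'$, and $\tau_\beta(p)$ otherwise.

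Consider an atom over an edge $e'$. If $e'$ is outside $T$, the atom receives $\alpha$. If the atom is in $T'$, so are all its variables, and it receives $\tau_\gamma(e')$. In the remaining case it shares no variable with the atom of $T'$ over $e'$. Then none of its variables is in $T'$, and it receives $\tau_\beta(e')$. All these tuples are in $S$, and for $e'=e$ they are as required.
\end{proof}

\begin{lemma}\label{Store}
Let $\G$ be a base, $S$ a linked $s$-ary relation, and $\eps>0$. For large $n$, every $n$-ary relation $R$ has a ppf consisting of at most $(1+\eps)\sigma_n/(s-1)$ atoms with the predicate $S$ and at most $\eps\sigma_n$ further atoms over $\G$.
\end{lemma}
\begin{proof}
By Lemma \ref{Ties}, the graph of ties has a spanning tree. Direct it away from position $1$, and for each of its $s-1$ arcs $(i,j)$ fix a pair of tuples that ties $i$ to $j$. Take $H$ from Lemma \ref{Girth} with $g=4\ell+3$ and a constant $d$ to be chosen at the end. A {\it slot} is an edge of $H$ together with an arc, so there are $P:=(s-1)|E|$ slots. Put
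$$
b:=\lfloor n\log k-4\log n\rfloor,\qquad K:=\lceil k^n/(Pb)\rceil.
$$
Then $|E|K\sim\sigma_n/(s-1)$.

{\it Storage.} Pad the truth table of $R$ with zeros and cut it into $P$ arrays, one for each slot, of $K$ words with $b$ digits each. Regard an array as a function $f:[K]\to[2^b]$. Sorting it gives $f=\mu\circ\pi$, where $\pi$ is a permutation of $[K]$ and $\mu$ is non-decreasing.

The function $\mu$ is cheap to compute. For $1\leq c<2^b$, let $\theta_c$ be the least $z$ with $\mu(z)\geq c$, or $K$ if there is none. Then $\mu(z)$ is the number of $c$ with $z\geq\theta_c$. So $\mu$ has a circuit with $O(2^bn)=O(k^n/n^3)=o(\sigma_n)$ gates.

The permutations go into a $K$-fold cover $\Phi$ of $H$. Let $\varphi_{e,1}$ be the identity, and along each arc $(i,j)$ put $\varphi_{e,j}:=\pi\circ\varphi_{e,i}$, where $\pi$ belongs to the slot $(e,(i,j))$. Then the atom over $e=(p_1,\dots,p_s)$ that contains $y_{p_i,u}$ also contains $y_{p_j,\pi(u)}$.

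{\it Decoder.} Let $y$ be the variables of $\Phi$, and let $z$ be a string of $O(n)$ further variables. We define a relation $W(x,y,z)$. The tuple $x\in\D^n$ points to an entry of the truth table, and so determines a slot $(e,(i,j))$, an index $u\in[K]$ and a digit position. Let $e=(p_1,\dots,p_s)$, let $(\beta,\gamma)$ be the chosen tie, and let $f=\mu\circ\pi$ be the array of the slot. Then $W$ holds when $z$ codes a number in $[K]$ and
\begin{enumerate}
\item[(a)] for each $l$, all variables over $p_l$ have values in $\{\beta_l,\gamma_l\}$;
\item[(b)] $y_{p_i,u}=\gamma_i$;
\item[(c)] $y_{p_j,u'}=\beta_j$ for all $u'\neq z$;
\item[(d)] the indicated digit of $\mu(z)$ is $1$.
\end{enumerate}
We claim that
\begin{equation}\label{Main}
R(x)=\exists y\,\exists z\,[\Phi(y)\land W(x,y,z)].
\end{equation}
Let $A$ be the atom over $e$ that contains $y_{p_i,u}$. Suppose that the right hand side holds. By (a), $A$ receives a tuple of $S$ between $\beta$ and $\gamma$. By (b) and the tie, $y_{p_j,\pi(u)}=\gamma_j\neq\beta_j$, so $z=\pi(u)$ by (c). Then $\mu(z)=f(u)$, and (d) says that $x\in R$. Conversely, if $x\in R$, take $z=\pi(u)$ and the solution $y$ given by Lemma \ref{Sheet}.

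{\it Size.} The cover has $|E|K$ atoms. A circuit for $W$ computes the slot, the index and the digit position with $n^{O(1)}$ gates. From the slot it obtains $\beta,\gamma,i,j$ and the bits $[p\in e]$, $p\in V$, with a number of gates independent of $n$. It masks the variables over each $p$ with the bit $[p\in e]$ and takes disjunctions within each part. This extracts the values of the $sK$ variables over the vertices of $e$ with $O(|V|K)$ gates. Conditions (a)--(c) then take $O(K)$ gates. The constants in these last two bounds depend on $k$ and $s$, but not on $H$. Condition (d) takes $o(\sigma_n)$ gates, since there are only $P$ functions $\mu$. By Lemma \ref{Circ}, $W$ has a ppf over $\G$ with at most
$$
C|V|K+o(\sigma_n)\leq\frac Cd\,|E|K+o(\sigma_n)\leq\Big(\frac Cd+o(1)\Big)\sigma_n
$$
atoms, where $C$ does not depend on $d$. It remains to choose $d>C/\eps$.
\end{proof}

\begin{theorem}[{\bf Number of atoms}]\label{Atoms}
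Let $\G$ be a base of maximal arity $r$. Then $L_\G(n)=\Theta(\sigma_n)$. If a linked $s$-ary relation has a ppf over $\G$ with $c$ atoms, then
\begin{equation}\label{Gadget}
L_\G(n)\leq\Big(\frac{c}{s-1}+o(1)\Big)\sigma_n.
\end{equation}
If $\G$ contains a linked $r$-ary relation, then
$$
L_\G(n)\sim\frac{k^n}{(r-1)\,n\log k},
$$
and almost all $n$-ary relations need asymptotically this many atoms.
\end{theorem}
\begin{proof}
For \eqref{Gadget}, replace each $S$-atom in Lemma \ref{Store} by the given ppf, with fresh bound variables. Every base composes the linked relation $\leq$, so $L_\G(n)=O(\sigma_n)$. The last claim is the case $c=1$, $s=r$. The lower bounds are given by \eqref{Lower}.
\end{proof}

The decomposition is effective. For a fixed $\eps$, the hypergraph $H$ does not depend on $n$, and the main step in producing \eqref{Main} from the truth table is sorting.

\section{Quantifiers and non-redundancy}\label{NRD}

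In this section atoms are free of charge and only quantifiers are counted. The base $\G$ is arbitrary.

\begin{definition}
A conjunction of atoms over $\G$ is {\bf irredundant} if it is satisfiable and none of its atoms follows from the others. Let $N(v)$ be the largest number of atoms in an irredundant conjunction on $v$ variables. For real $M>0$, let $\nu(M)$ be the least $v$ with $N(v)\geq M$.
\end{definition}

The usual non-redundancy \cite{BCK,BGJLW} does not require satisfiability, and exceeds $N(v)$ by at most $1$. Subconjunctions of an irredundant conjunction are irredundant. The growth of $N$ is unknown for many relations, but we only need the following properties.

\begin{lemma}\label{Growth}
For $M\geq1$ and every integer $t\geq1$,
$$
\nu(tM)\leq t\,\nu(M),\qquad \nu(M/t)\leq r\,t^{-1/r}\nu(M)+r,
$$
and $(M/|\G|)^{1/r}\leq\nu(M)\leq r\lceil M\rceil$.
\end{lemma}
\begin{proof}
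Disjoint copies of an irredundant conjunction form an irredundant conjunction, which gives the first inequality. A base contains a relation that is neither empty nor universal, so $\nu(1)\leq r$ and $\nu(M)\leq r\lceil M\rceil$. There are at most $|\G|v^r$ atoms on $v$ variables, which gives the lower bound.

For the second inequality, let $v=\nu(M)$ and $u=\max(r,\lceil r\,t^{-1/r}v\rceil)$. We show that $\nu(M/t)\leq u$, and may assume that $u<v$. Take an irredundant conjunction with at least $M$ atoms on $v$ variables, and choose $u$ of the variables at random. A given atom has all its variables chosen with probability at least
$$
\Big(\frac{u-r+1}{v}\Big)^r\geq\Big(\frac{u}{rv}\Big)^r\geq\frac1t.
$$
So some choice retains at least $M/t$ atoms.
\end{proof}

An irredundant conjunction can store one bit per atom, since its subconjunctions are pairwise inequivalent. This observation underlies the role of non-redundancy in learning \cite{BCK} and streaming \cite{SV}. We need to retrieve the bits by a ppf. The {\bf name} of an atom is a binary string listing its predicate and the indices of its variables, padded to a common length.

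\begin{lemma}\label{Lookup}
Let $A_0\land\dots\land A_{M-1}$ be irredundant on $v$ variables, with names of length at most $b$, and let $f:[M]\to\{0,1\}^b$. There is a ppf $\Lambda(w,z)$ over $\G$ with $O(bv)$ quantifiers such that, whenever $w$ is the name of $A_u$, $\Lambda(w,z)$ holds if and only if $z=f(u)$.
\end{lemma}
\begin{proof}
For each digit position $i$ and each $c\in\{0,1\}$, take a fresh bound copy $y^{i,c}$ of the $v$ variables. Impose on it the atoms $A_u$ with $f(u)_i\neq c$. These atoms are satisfiable. By irredundancy, they have a solution violating $A_u$ exactly when $f(u)_i=c$.

Now add the condition that $z$ is a binary word and that, for each $i$, the copy $y^{i,z_i}$ violates the atom named $w$. The copies are disjoint, so the resulting formula has the required property. To evaluate the named atom on one copy, a circuit makes at most $r$ selections among $v$ values, followed by a test of constant size. So the added condition has a circuit with $O(bv)$ inputs and gates, and Lemma \ref{Circ} applies.
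\end{proof}

To use this lemma we must compute the name of $A_u$ from $u$. That is another table, about which we know nothing. However, we can make it half as large as the table being stored, and then store it in the same way.

\begin{theorem}[{\bf Number of quantifiers}]\label{Quant}
For every base $\G$ there are $c,C>0$ such that, for large $n$,
$$
c\,\nu(k^n/n)\leq Q_\G(n)\leq C\,n\,\nu(k^n/n).
$$
Almost all $n$-ary relations need at least $c\,\nu(k^n/n)$ quantifiers.
\end{theorem}
\begin{proof}
Write $\nu_n:=\nu(k^n/n)$. By Lemma \ref{Growth}, it grows at least exponentially and $\log\nu_n=O(n)$.

{\it Upper bound.} Choose $b=O(n)$, with $b\geq2n$, so that atoms on at most $\nu(k^n)$ variables have names of length $b$. For $2^p\leq k^n$, let $G(p)$ be the largest value of $Q_\G$ on graphs of functions $f:\{0,1\}^p\to\{0,1\}^b$, regarded as $(p+b)$-ary relations on $\D$. By Lemma \ref{Circ}, $G(0)=O(b)$.

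Let $p\geq1$. Write the argument of $f$ as $(u,a)$ with $u\in\{0,1\}^{p-1}$ and $a\in\{0,1\}$, and let $F(u)$ be the word of length $2b$ formed by $f(u,0)$ and $f(u,1)$. Take an irredundant conjunction of $2^{p-1}$ atoms $A_u$ on $\nu(2^{p-1})$ variables. Let $g(u)\in\{0,1\}^b$ be the name of $A_u$, and let $\Lambda$ be the ppf of Lemma \ref{Lookup} for $F$. Then
$$
[z=f(u,a)]=\exists w\,\exists z^0\,\exists z^1\big[(w=g(u))\land\Lambda(w,z^0z^1)\land(a\in\{0,1\},\ z=z^a)\big].
$$
The first conjunct needs at most $G(p-1)$ quantifiers, the second $O(b\,\nu(2^{p-1}))$, and everything else $O(b)$. Hence
$$
G(p)\leq G(p-1)+O\big(b\,\nu(2^{p-1})\big).
$$
Summing, and using the second inequality of Lemma \ref{Growth}, we get
$$
G(p)\leq O(b)\sum_{j=0}^{p}\big(r\,2^{-j/r}\nu(2^p)+r\big)=O\big(b\,(\nu(2^p)+p)\big).
$$
Now take the least $p$ with $2^pb\geq k^n$. Then $2^p\leq2k^n/b\leq k^n/n$, so $G(p)=O(n\nu_n)$. The truth table of any $R\subseteq\D^n$ fits into a function $f:\{0,1\}^p\to\{0,1\}^b$. We express $R(x)$ by saying that there are $u$ and $z=f(u)$ such that $x$ points to word number $u$, and to a digit of $z$ that equals $1$. By Lemma \ref{Circ}, this adds only $n^{O(1)}$ quantifiers.

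{\it Lower bound.} Let $t$ be a large integer constant and $v:=\lfloor(\nu_n-1)/t\rfloor$. Then $N(v)<k^n/(tn)$, since otherwise Lemma \ref{Growth} would give $\nu_n\leq tv$. Suppose that a non-empty relation has a ppf with at most $v-n$ quantifiers. Deleting redundant atoms one at a time leaves at most $N(v)$ atoms on a fixed set of $v$ variables. So the number of such relations is at most
$$
(|\G|v^r+1)^{N(v)}\leq2^{O(k^n/t)},
$$
where the implied constant does not depend on $t$. For large $t$ this is at most $2^{k^n/2}$. Thus almost all relations need more than $v-n=\Omega(\nu_n)$ quantifiers.
\end{proof}

When the storage conjunction is explicit, no recursion is needed. The next lemma uses the familiar device of arranging a truth table in a grid; see \cite{KPS} for related constructions and their history.

\begin{lemma}\label{Grid}
If a base $\G$ contains an $s$-ary relation with a corner, or the graph of an $s$-input function with a corner, then $Q_\G(n)=O(k^{n/s})$.
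\end{lemma}
\begin{proof}
Let $S$ be the relation or the level set with a corner, and let $\alpha,\alpha'$ be as in Example \ref{ExCorner}. For a level set, $S$-atoms are obtained by putting one common bound variable, forced to have the appropriate value, in the output position.

Put $h=\lceil k^{n/s}\rceil$. Let $u_1(x),\dots,u_s(x)$ be the base $h$ digits of the number whose base $k$ digits are $x\in\D^n$. Take bound variables $y_{i,u}$ for $1\leq i\leq s$ and $u\in[h]$. Require that $y_{i,u}=\alpha_i'$ if $u=u_i(x)$, and $y_{i,u}=\alpha_i$ otherwise. By Lemma \ref{Circ} this costs $O(h)$ quantifiers. For $\xi\in\D^n$, the atom $S(y_{1,u_1(\xi)},\dots,y_{s,u_s(\xi)})$ now fails exactly when $x=\xi$. Conjoin these atoms over all $\xi\notin R$.
\end{proof}

\section{Post's logics and other bases}\label{Post}

We now return to the graphs of functionally complete sets. Post's connectives are $x\land y=\min(x,y)$, $x\lor y=\max(x,y)$ and the shift $x'=x+1\pmod k$. They form a functionally complete set, and so does Webb's function $(x\lor y)'$ alone; see \cite[Section 4]{Kos26}.

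\begin{corollary}[{\bf Optimal reduction to graphs}]\label{Graphs}
Let $\G$ consist of the graphs of a finite functionally complete set of functions with at most $s$ inputs, $s\geq2$. If one of them is an $s$-input function with a corner, then
$$
L_\G(n)\sim\frac{k^n}{s\,n\log k},\qquad Q_\G(n)=O(k^{n/s}).
$$
For Post's connectives, and for Webb's function, $L_\G(n)\sim\sigma_n/2$ and $Q_\G(n)=\Theta(k^{n/2})$.
\end{corollary}
\begin{proof}
The general claim follows from Example \ref{ExGraph}, Theorem \ref{Atoms} and Lemma \ref{Grid}. Both $x\lor y$ and $(x\lor y)'$ have a corner in $\{0,1\}^2$. It remains to bound $Q_\G(n)$ from below for these two bases.

Given a conjunction on $v$ variables, record the projection of its solution set to every pair of variables. Also record, for each $2$-input function $f$ of the set and each pair $(x,y)$, whether some atom of the form $z=f(x,y)$ occurs. The record has $O(v^2)$ bits. We claim that conjunctions $\Phi$ and $\Psi$ with the same record are equivalent.

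They have the same consequences in two variables. In particular, $\Psi$ implies the binary atoms of $\Phi$. Suppose that $\Phi$ has an atom $z=\pi(x\lor y)$, where $\pi$ is the identity or the shift. Then $\Psi$ has an atom $w=\pi(x\lor y)$. The inequalities $\pi^{-1}z\geq x$ and $\pi^{-1}z\geq y$ follow from $\Phi$, hence from $\Psi$. So $\Psi$ implies $\pi^{-1}z\geq\pi^{-1}w$. Symmetrically, the reverse inequality follows from $\Phi$, hence from $\Psi$. Thus $\Psi$ implies $z=w$, and with it the given atom. Atoms $z=x\land y$ are treated dually. So $\Psi$ implies $\Phi$, and the claim follows by symmetry.

Consequently, ppfs with $q$ quantifiers express at most $2^{O((n+q)^2)}$ relations of arity $n$, and $Q_\G(n)=\Omega(k^{n/2})$.
\end{proof}

For the remaining bases we use a known observation \cite{BCK}: an irredundant conjunction on $v$ variables has at most $2v$ atoms with a given rectangular binary predicate. Indeed, view these atoms as edges between a left and a right copy of the variables. By rectangularity, a path from a left vertex to a right vertex implies the atom joining its ends, so the edges form a forest.

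The next result shows that functional completeness and the number of inputs do not determine either Shannon function. Let $k$ be an odd prime, and let $\G_+$ consist of the graphs of addition modulo $k$ and of all $1$-input functions. These functions are complete, because every function on $\mathbb{Z}_k$ is a polynomial and $xy=((x+y)^2-x^2-y^2)/2$.

\begin{corollary}\label{Plus}
For odd prime $k$, $L_{\G_+}(n)\sim\sigma_n$ and $Q_{\G_+}(n)=\Theta(k^n/n)$.
\end{corollary}
\begin{proof}
In an irredundant conjunction on $v$ variables, the addition atoms are linearly independent equations, so there are at most $v$ of them. Graphs of $1$-input functions are rectangular. Hence $N(v)=O(v)$, and Theorem \ref{Quant} gives $Q_{\G_+}(n)=\Omega(k^n/n)$. The matching upper bound follows from Theorem \ref{Atoms}, since $Q_{\G_+}\leq3L_{\G_+}$.

A ppf with the fewest atoms for a non-empty relation is irredundant, can be taken trim, and has $m=O(\sigma_n)$ atoms. At most $n+q$ of them are ternary, so $\kappa\leq m+(n+q)-q=m+n$. By Lemma \ref{Excess}, $L_{\G_+}(n)\geq(1-o(1))\sigma_n$.

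Finally, let $h$ be a $1$-input function with range $\D\setminus\{1\}$. The linked relation of Example \ref{ExSum} equals $\exists w\,[x_1+\dots+x_s=h(w)]$, which unfolds into $s$ atoms. By \eqref{Gadget}, $\limsup L_{\G_+}(n)/\sigma_n\leq s/(s-1)$ for every $s\geq2$.
\end{proof}

For reductions to binary relations, we can tell exactly when the counting bound is attained.

\begin{corollary}[{\bf Binary bases}]
Let $\G$ be a base of maximal arity $2$. If it contains a non-rectangular binary relation, as $\{\leq,\neq\}$ does, then $L_\G(n)\sim\sigma_n$ and $Q_\G(n)=\Theta(k^{n/2})$. Otherwise $\liminf L_\G(n)/\sigma_n>1$ and $Q_\G(n)=\Theta(k^n/n)$.
\end{corollary}
\begin{proof}
In the first case apply Example \ref{ExCorner}, Theorem \ref{Atoms} and Lemma \ref{Grid}. The lower bound on quantifiers holds because there are at most $2^{|\G|v^2}$ sets of atoms on $v$ variables.

In the second case $N(v)\leq Cv$ with $C=2|\G|$, and the order of $Q_\G(n)$ follows as in Corollary \ref{Plus}. A trim ppf with the fewest atoms for a non-empty relation has $m=O(\sigma_n)$ and $m\leq C(n+q)$. Hence $\kappa\leq m-q\leq(1-1/C)m+n$, and Lemma \ref{Excess} gives $\liminf L_\G(n)/\sigma_n\geq C/(C-1)$.
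\end{proof}

At higher arities there are many more possibilities. Brakensiek, Guruswami, Jansen, Lagerkvist and Wahlstr\"om proved that for every rational $\lambda\geq1$, some relation on a finite domain has non-redundancy $\Theta(v^\lambda)$ \cite[Theorem 1.1]{BGJLW}.

\begin{corollary}
For every rational $\theta\in(0,1]$ there are $k$ and a base $\G$ on a $k$-element domain with $Q_\G(n)=k^{\theta n+O(\log n)}$.
\end{corollary}
\begin{proof}
Take such a relation $S$ with $\lambda=1/\theta$. Enlarge its domain to an odd prime size $k$, keeping the same tuples, and let $\G=\G_+\cup\{S\}$. Irredundant conjunctions stay irredundant on the larger domain, so $N(v)=\Omega(v^\lambda)$.

Conversely, an irredundant conjunction over $\G$ has $O(v)$ atoms from $\G_+$. At most $v$ of its $S$-atoms contain a variable that occurs in no other $S$-atom. Take any of the remaining $S$-atoms, and an assignment that violates only that atom. Every variable of the $S$-atoms occurs in a satisfied $S$-atom, so its value lies in the original domain. Thus the remaining $S$-atoms are irredundant on the original domain, and $N(v)=O(v^\lambda)$. Therefore $\nu(M)=\Theta(M^\theta)$, and Theorem \ref{Quant} applies.
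\end{proof}

\section{The cost of bonding}\label{Bond}

In a {\bf bonding formula}, each free variable occurs at most once and each bound variable at most twice. The {\bf ternarity} $\ter(R)$ is the least number of ternary atoms in a bonding formula for $R$ over all relations of arity at most $3$. Koshkin \cite{Kos23} showed that it equals $n-2$ for non-degenerate $n$-ary relations on infinite domains, and that it can be arbitrarily large on finite ones. He suggested counting subcubic graphs to obtain better lower bounds. Lemma \ref{Excess} does such a count, and Lemma \ref{Store} shows that the result is sharp.

\begin{theorem}\label{Ter}
For every fixed $k\geq2$, the maximal ternarity of $n$-ary relations is asymptotic to $2k^n/(n\log k)$, and almost all $n$-ary relations have asymptotically this ternarity. For $k\geq3$, the upper bound holds even if the only ternary relation allowed is the teridentity $x=y=z$.
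\end{theorem}
\begin{proof}
Apply Lemma \ref{Store} with $\leq$ as $S$. Use the base $\{\leq,\neq\}$ if $k\geq3$, and the graph of Webb's function if $k=2$. The resulting ppf has at most $(2+5\eps)\sigma_n$ occurrences of variables, and at most $\eps\sigma_n$ ternary atoms, none if $k\geq3$. Now use Peirce's conversion to bonds \cite[Section 7]{Kos26}: replace the $j$ occurrences of each variable by distinct variables, and equate these by a chain of at most $j$ teridentities, attached to the original variable if it is free. This gives a bonding formula with at most $(2+6\eps)\sigma_n$ ternary atoms.

For the lower bound, let $R$ be non-empty with $\ter(R)=t\leq2\sigma_n$. Among its bonding formulas with $t$ ternary atoms, take one with the fewest atoms and no idle quantifiers. It is trim. No unary or binary atom shares a bound variable with another atom. Otherwise we could merge the two atoms and eliminate the variable, without exceeding arity $3$ or increasing the number of ternary atoms. So every unary or binary atom contains a free variable, and $m\leq t+n$.

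Bound variables have at least $\sum r_i-n$ occurrences, so $2q\geq\sum r_i-n$. Therefore
$$
\kappa\leq\sum_{i=1}^m\Big(\frac{r_i}2-1\Big)+\frac n2\leq\frac{t+n}2.
$$
By Lemma \ref{Excess}, almost all relations have $\ter(R)\geq(2-o(1))\sigma_n$.
\end{proof}

\section{Conclusions and open problems}

All bases compose the same relations, and they need the same number of atoms up to a constant factor. Their needs in quantifiers differ exponentially, and are governed by non-redundancy. For the standard complete systems of Post and Webb, the best decompositions in either measure are smaller than those obtained by unfolding decompositions of functions.

We have not found the leading constant for every base. Linkedness is a sufficient condition for attaining \eqref{Lower}, and we proved its necessity only for binary bases. We do not know whether $L_\G(n)/\sigma_n$ always converges. We also do not know how far the factor $n$ in Theorem \ref{Quant} can be lowered. It cannot be replaced by $o(\sqrt n)$, because for $\{\leq,\neq\}$ we have $N(v)=\Theta(v^2)$ and hence $Q_\G(n)=\Theta(\sqrt n\,\nu(k^n/n))$. A finer invariant, such as the number of inequivalent conjunctions on $v$ variables, might determine $Q_\G(n)$ up to a constant factor.

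The two minima cannot in general be attained by the same formula. Over a binary base, $O(k^{n/2})$ variables carry only $O(k^n)$ possible atoms, and selecting $o(k^n)$ of them produces only $2^{o(k^n)}$ relations. It would be interesting to find the trade-off between the two measures for an arbitrary base.

Finally, completeness enters both constructions only through Lemma \ref{Circ}, which builds the decoders. Extending the results to proper coclones would require decoders that respect their polymorphisms.

\end{document}
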